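\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A short proof of optimal stabilization for a non-homogeneous bilinear Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ammari, Ouzahra and Yahyaoui on a Fokker-Planck equation in a bounded domain, with Dirichlet conditions, a controlled drift depending only on time, and a quadratic cost. It states that every weak limit value of the finite-horizon adjoint states defines a control that is optimal for the infinite horizon and drives the given initial state strongly to zero. The proof rests on one energy inequality. It uses no compact Sobolev embedding, no derivative of the control-to-state map and no convergence of the states on the whole half-line.
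\end{abstract}

\section{Introduction}
Let $\Omega\subset\mathbb{R}^N$, $N\ge1$, be open and bounded. We are concerned with the bilinear system
\begin{equation}\label{sys}
\begin{cases}
\dot y=\Delta y+\sum_{i=1}^N u_i(t)\big(\frac{\partial y}{\partial x_i}+b_i\big) & \text{in }(0,T)\times\Omega,\\
y=0 & \text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
where $0<T\le\infty$, $b_i\in H^{-1}(\Omega)$ and the controls $u_i$ are square integrable. The unknown $y$ may be thought of as a diffusing quantity carried by a uniform flow, whose velocity also regulates a source.

Ammari, Ouzahra and Yahyaoui \cite[Theorem 4]{AOY} construct a control for (\ref{sys}) from a weak limit of finite-horizon adjoint states. Their theorem, stated for $N\le3$ and $b_i\in H^1_0(\Omega)\cap H^2(\Omega)$, says that this control minimizes a quadratic cost on $(0,\infty)$ and is strongly stabilizing. The case $b_i=0$, $T<\infty$ goes back to \cite{AB}. The proof in \cite{AOY} has three main parts. The Aubin--Lions compactness theorem is used to pass to the limit in the equation. The control-to-state map is shown to be Fr\'echet differentiable. Finally, the states are taken to converge strongly on the whole half-line, a step that needs a further argument (see Section~\ref{sec4}).

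We know of no other proof of this theorem, and the closest works use similar tools. Aronna and Tr\"oltzsch \cite{AT} treat a finite-horizon Fokker-Planck problem by the Aubin--Lions and implicit function theorems. For bilinear systems with a scalar control and a compact embedding, Breiten, Kunisch and Pfeiffer \cite[Lemma 1, Proposition 2]{BKP} show that trajectories of finite cost tend to zero and that feasible infinite-horizon problems have solutions. Casas and Kunisch \cite{CK} let the horizon grow in semilinear problems with additive control, and prove strong convergence on the half-line.

Our aim is to prove the theorem without any of the three parts above. The main step is Lemma~\ref{cont}. From the difference of two states we subtract the primitive of the difference of the controls, multiplied by a piecewise affine function. The energy inequality then shows directly that weakly convergent controls have uniformly convergent states on bounded intervals. No limit of states has to be extracted or identified, and no time derivative of a state has to be estimated. This local convergence is all that the theorem requires.

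The ingredients have precedents. The subtraction is a variant of Goh's transformation \cite{Goh}, used by Aronna, Bonnans and Kr\"oner \cite[Lemma 3.4]{ABK} for second-order conditions with a bounded control operator. We apply it to an approximation of the coefficient of the control, which avoids regularity and commutator assumptions. For bounded control operators, weak-to-strong continuity is due to Ball, Marsden and Slemrod \cite{BMS}. Expanding the cost exactly is a known device (see \cite[Proposition 3.1]{ABK}), and so is using lower semicontinuity on a fixed interval before enlarging it (see \cite[Theorem 2.5]{CK}).

Section~\ref{sec2} contains the energy inequality and the continuity lemma. Section~\ref{sec3} deals with the finite horizon and then proves the main result, Theorem~\ref{main}. Section~\ref{sec4} gives an example that explains why we work on bounded intervals.

\section{Setting and a priori estimates}\label{sec2}
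Let $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H_0^1(\Omega)$, with $\|z\|_V=\|\nabla z\|$, and let $V^*=H^{-1}(\Omega)$, with dual norm $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. Poincar\'e's inequality gives $c>0$ such that $\|z\|\le c\|z\|_V$ on $V$, and hence $\|z\|_*\le c\|z\|$ on $H$. For $N$-tuples, pairings and operators act componentwise and norms are Euclidean.

Put $Az=\Delta z$, $Bz=\nabla z$ and $b=(b_i)$. Integration by parts gives
\begin{equation}\label{B}
\begin{aligned}
|\langle Bz,p\rangle|&\le\|z\|\,\|p\|_V &&(z\in H,\ p\in V),\\
\langle Bz,p\rangle&=-\langle Bp,z\rangle &&(z,p\in V).
\end{aligned}
\end{equation}
For $T<\infty$, let $W(0,T)$ be the space of $z\in L^2(0,T;V)$ with $\dot z\in L^2(0,T;V^*)$. We use two textbook facts \cite[Chapter XVIII]{DL}.
\begin{itemize}
\item $W(0,T)\subset C([0,T];H)$, and for $z,p\in W(0,T)$ the function $(z,p)$ is absolutely continuous, with derivative $\langle\dot z,p\rangle+\langle\dot p,z\rangle$.
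\item For $f\in L^2(0,T;V^*)$ and $z_0\in H$, the heat equation $\dot z-Az=f$, $z(0)=z_0$ has a unique solution in $W(0,T)$.
\end{itemize}
Write $U_T=L^2(0,T;\mathbb{R}^N)$ and
\[
L_uz=\dot z-Az-u\cdot Bz .
\]
By (\ref{B}), for fixed $z\in W(0,T)$ the function $L_uz$ stays bounded in $L^2(0,T;V^*)$ when $u$ stays bounded in $U_T$.

\begin{lem}\label{lin}
Let $T<\infty$ and $u\in U_T$. For $z\in W(0,T)$ and $0\le s\le t\le T$,
\begin{equation}\label{E}
\|z(t)\|^2+\int_s^t\|z\|_V^2\le\|z(s)\|^2+\int_s^t\|L_uz\|_*^2 .
\end{equation}
For $f\in L^2(0,T;V^*)$ and $z_0\in H$, the problem $L_uz=f$, $z(0)=z_0$ has a unique solution in $W(0,T)$.
\end{lem}

\begin{IEEEproof}
Since $\langle Bz,z\rangle=0$,
\[
\tfrac{d}{dt}\|z\|^2+2\|z\|_V^2=2\langle L_uz,z\rangle\le\|L_uz\|_*^2+\|z\|_V^2 .
\]
This gives (\ref{E}), and with it uniqueness. For existence, cut $[0,T]$ into finitely many closed intervals $I$ with $\|u\|_{L^2(I)}\le\frac12$. On each of them in turn, send $\zeta\in C(I;H)$ to the solution of the heat equation $L_0z=f+u\cdot B\zeta$ with the required initial value. By (\ref{B}) and by (\ref{E}) for $L_0$, this map is a $\frac12$-contraction of $C(I;H)$. Its fixed point is the solution on $I$.
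\end{IEEEproof}

System (\ref{sys}) reads $L_uy=u\cdot b$, $y(0)=y_0$. We denote its solution by $y_u$; for $u\in U_\infty$ it is defined on $[0,\infty)$ and lies in every $W(0,T)$. Given $r>0$ and $0<T\le\infty$, the problem is to minimize over $U_T$ the cost
\[
J_T(u)=\int_0^T\Big(\|y_u\|^2+\frac r2|u|^2\Big)\,dt .
\]
Subtracting the equations of two states, we get
\begin{equation}\label{diff}
L_v(y_v-y_u)=(v-u)\cdot(By_u+b).
\end{equation}

\begin{lem}\label{cont}
Let $T<\infty$ and $u\in U_T$.
\begin{itemize}
\item[(i)] There is $M$ such that, for all $v\in U_T$ and $t\in[0,T]$,
\[
\|y_v(t)-y_u(t)\|^2\le M\int_0^t|v-u|^2 .
\]
\item[(ii)] If $v_n\rightharpoonup u$ in $U_T$, then $y_{v_n}\to y_u$ in $C([0,T];H)$. In particular, $J_T(u)\le\liminf J_T(v_n)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
All maxima are over $[0,T]$. By (\ref{B}), the function $g=By_u+b$ is continuous with values in $(V^*)^N$. So (i) follows from (\ref{E}) and (\ref{diff}), with $M=\max\|g\|_*^2$.

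For (ii), put
\[
K=\sup_n\|v_n-u\|_{U_T},\qquad X_n(t)=\int_0^t(v_n-u).
\]
Weak convergence gives $X_n\to0$ pointwise, hence uniformly, because $|X_n(t)-X_n(s)|\le K|t-s|^{1/2}$. Let $\varepsilon>0$. As $V$ is dense in $V^*$, there is a continuous piecewise affine $\psi:[0,T]\to V^N$ with $\max\|g-\psi\|_*\le\varepsilon$. The function
\[
z_n=y_{v_n}-y_u-X_n\cdot\psi
\]
lies in $W(0,T)$ and vanishes at $t=0$. By (\ref{diff}) and the product rule,
\[
L_{v_n}z_n=(v_n-u)\cdot(g-\psi)-X_n\cdot L_{v_n}\psi .
\]
In $L^2(0,T;V^*)$, the first term on the right has norm at most $K\varepsilon$. The second tends to zero, since $L_{v_n}\psi$ is bounded. Hence (\ref{E}) gives $\limsup_n\max\|z_n\|\le K\varepsilon$. As $\max\|X_n\cdot\psi\|\to0$, we obtain $\limsup_n\max\|y_{v_n}-y_u\|\le K\varepsilon$, and $\varepsilon$ is arbitrary. The last assertion follows from the weak lower semicontinuity of the norm of $U_T$.
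\end{IEEEproof}

\section{The optimal control and its characterization}\label{sec3}

\subsection{Existence for a finite horizon}

\begin{thm}\label{exist}
For $T<\infty$, the cost $J_T$ has a minimizer.
\end{thm}

\begin{IEEEproof}
A minimizing sequence is bounded in $U_T$, so it has a weakly convergent subsequence. The limit is a minimizer by Lemma~\ref{cont}(ii).
\end{IEEEproof}

\subsection{Formula for the finite-horizon control}
Let $T<\infty$. The adjoint state of $u\in U_T$ is the solution $\phi\in W(0,T)$ of
\begin{equation}\label{adj}
-\dot\phi-A\phi+u\cdot B\phi=2y_u,\qquad\phi(T)=0 .
\end{equation}
Lemma~\ref{lin}, applied to $\phi(T-\cdot)$ with the control $-u(T-\cdot)$, shows that $\phi$ exists, is unique and satisfies
\begin{equation}\label{adjb}
\int_0^T\|\phi\|_V^2\le4\int_0^T\|y_u\|_*^2\le4c^2J_T(u).
\end{equation}

\begin{thm}\label{form}
Let $T<\infty$, let $u$ be any minimizer of $J_T$ and let $\phi$ be its adjoint state. Then
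\[
ru=-\langle By_u+b,\phi\rangle\quad\text{a.e. on }(0,T).
\]
\end{thm}

\begin{IEEEproof}
Fix $h\in U_T$ and put $w=y_{u+\varepsilon h}-y_u$ for $\varepsilon\in\mathbb{R}$. Exchanging the two controls in (\ref{diff}) gives
\[
L_uw=\varepsilon h\cdot(By_u+b+Bw).
\]
Since $w(0)=\phi(T)=0$, integration by parts with (\ref{B}) and (\ref{adj}) gives $2\int_0^T(y_u,w)=\int_0^T\langle L_uw,\phi\rangle$. Expanding the squares in the cost, we find
\begin{align*}
0&\le J_T(u+\varepsilon h)-J_T(u)\\
&=\varepsilon\int_0^Th\cdot\big(ru+\langle By_u+b,\phi\rangle\big)\\
&\quad+\int_0^T\Big(\varepsilon h\cdot\langle Bw,\phi\rangle+\|w\|^2+\frac r2\varepsilon^2|h|^2\Big).
\end{align*}
By Lemma~\ref{cont}(i), $\max\|w\|=O(|\varepsilon|)$, so the last integral is $O(\varepsilon^2)$ by (\ref{B}). As $\varepsilon$ may have either sign, the first integral vanishes for every $h$.
\end{IEEEproof}

\subsection{Infinite horizon and strong stabilization}
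Let $T_n\to\infty$ be finite horizons. Let $u_n$ be any minimizer of $J_{T_n}$, with state $y_n$ and adjoint state $\phi_n$. We extend all three by zero beyond $T_n$.

\begin{thm}\label{main}
The sequence $(\phi_n)$ is bounded in $L^2(0,\infty;V)$. Let $\phi$ be the weak limit of any weakly convergent subsequence. Then system (\ref{sys}), closed by
\begin{equation}\label{fb}
u_i^*(t)=-\frac1r\Big\langle\frac{\partial y^*(t)}{\partial x_i}+b_i,\phi(t)\Big\rangle,\quad 1\le i\le N,
\end{equation}
has exactly one solution $y^*$ that lies in $W(0,T)$ for all $T<\infty$. Moreover:
\begin{itemize}
\item $u^*$ has finite cost and minimizes $J_\infty$ over $U_\infty$;
\item $\|y^*(t)\|\to0$ as $t\to\infty$, and $\sup_t\|y^*(t)\|\le C\|y_0\|$, where $C^2=1+2c^2\|b\|_*^2/r$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
For $v\in U_\infty$ and $T\le T_n$,
\begin{equation}\label{chain}
J_T(u_n)\le J_{T_n}(u_n)\le J_{T_n}(v)\le J_\infty(v).
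\end{equation}
By (\ref{E}), $J_\infty(0)\le c^2\|y_0\|^2$. Taking $v=0$, we see that $(u_n)$ is bounded in $U_\infty$ and, by (\ref{adjb}), that $(\phi_n)$ is bounded in $L^2(0,\infty;V)$. Refine the subsequence defining $\phi$ so that $(u_n)$ also converges weakly. Call the limit $u^*$ and put $y^*=y_{u^*}$.

\emph{Optimality.} Lemma~\ref{cont}(ii) and (\ref{chain}) give $J_T(u^*)\le J_\infty(v)$ for all $T<\infty$ and $v\in U_\infty$. Letting $T\to\infty$ shows that $u^*$ minimizes $J_\infty$. In particular, $J_\infty(u^*)\le c^2\|y_0\|^2$.

\emph{The closed loop.} Fix $T<\infty$. For large $n$, Theorem~\ref{form} gives, on $(0,T)$,
\[
-ru_n=\langle By^*+b,\phi_n\rangle+\langle B(y_n-y^*),\phi_n\rangle .
\]
The first term on the right is a bounded linear function of $\phi_n$ with values in $U_T$, so it converges weakly to $\langle By^*+b,\phi\rangle$. The second has norm at most $\max_{[0,T]}\|y_n-y^*\|\,\|\phi_n\|_{L^2(0,T;V)}$, which tends to zero by Lemma~\ref{cont}(ii). This proves (\ref{fb}).

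If $y$ is another solution of the closed loop, with control $v$, then $r|v-u^*|\le\|y-y^*\|\,\|\phi\|_V$ by (\ref{B}). Hence $v\in U_T$, and Lemma~\ref{cont}(i) gives
\[
\|y(t)-y^*(t)\|^2\le\frac M{r^2}\int_0^t\|\phi\|_V^2\,\|y-y^*\|^2\qquad(t\le T).
\]
So $y=y^*$ by Gronwall's lemma.

\emph{Stability.} For $t\ge s$, inequality (\ref{E}) gives
\[
\|y^*(t)\|^2\le\|y^*(s)\|^2+\|b\|_*^2\int_s^\infty|u^*|^2 .
\]
The choice $s=0$ yields the bound $C\|y_0\|$. Since $J_\infty(u^*)$ is finite, the right-hand side tends to zero along some sequence $s_k\to\infty$. Therefore $\|y^*(t)\|\to0$.
\end{IEEEproof}

\section{An example}\label{sec4}
Lemma~\ref{cont}(ii) does not give convergence of the states on the half-line. Take $\Omega=(0,1)$, $b(x)=\sin\pi x$ and $y_0=0$, and let $v_n$ be the indicator function of $(n,n+1)$. Then $v_n\rightharpoonup0$ in $U_\infty$, and the zero control has zero state. But $y_{v_n}$ is the nonzero function $y_{v_0}$ delayed by $n$, so its norm in $L^2(0,\infty;H)$ is a positive constant.

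Thus the strong convergence in $L^2(0,\infty;H)$, which is asserted in \cite{AOY} by analogy with the finite horizon, does not follow from weak convergence of the controls alone. Our proof does not need it, but for optimal controls it can be recovered afterwards by the norm argument of \cite[Theorem 4.1]{CK}. Indeed, along the subsequence chosen above, $(y_n,u_n)\rightharpoonup(y^*,u^*)$ in $L^2(0,\infty;H)\times U_\infty$. The cost is the square of a Hilbert norm on this space, and $J_{T_n}(u_n)\le J_\infty(u^*)$ by (\ref{chain}). So the convergence is strong.

\begin{rem}
The boundedness of $\Omega$ was used only through Poincar\'e's inequality. Theorems \ref{exist}--\ref{main} therefore hold on every open set where that inequality holds. An infinite strip is such a set, although the embedding $V\subset H$ is not compact there.
\end{rem}

\section{Conclusion}
The optimal stabilization theorem of \cite{AOY} follows from the energy inequality (\ref{E}), the substitution in Lemma~\ref{cont} and an expansion of the cost. The same argument gives uniqueness for the closed loop, and it allows any dimension and any $b_i\in H^{-1}(\Omega)$. As in \cite{AOY}, the function $\phi$ in (\ref{fb}) depends on $y_0$, and the optimal control is not claimed to be unique.

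\end{document}
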